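# Sharp bounds for preconditioning fully implicit Runge-Kutta methods with stage-dependent dissipative Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing a fully implicit Runge-Kutta (IRK) method for a nonlinear PDE produces a different spatial Jacobian at every stage. For the $2\times2$ block associated with an eigenvalue pair $\eta\pm\mathrm i\beta$ of the inverse Butcher matrix, Southworth, Krzysik and Pazner bounded the condition number of a preconditioned Schur complement by $2+\beta^2/\eta^2$. They assumed that the two Jacobians are dissipative and satisfy a mutual positivity condition. This paper assumes only dissipativity and, as in their theory, exact backward Euler-type solves. With the same number of solves, the bound is lowered to $\sqrt{1+\beta^2/\eta^2}$. This is optimal among scalar row operations followed by products of single-stage preconditioners.

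The theory is then extended to the true $s$-stage Jacobian. One real solve per stage, combined with scalar transformations of the stages, gives a condition number below $2s-1$ for Gauss and below $s^2$ for Radau IIA methods, for every $s\ge2$. Lower bounds are proven for methods built from linear combinations and functions of individual stage Jacobians. In this class, the convergence factor per stage-parallel round obtained here is exactly optimal. The best worst-case condition number with $m$ solves per stage is $\Theta(1+s/m)$ for Gauss, $\Theta(1+s^2/m)$ for Radau IIA, and infinite for Lobatto IIIC with $s\geq3$.

## 1 Introduction

### 1.1 Fully implicit Runge-Kutta

Spatial discretization of a time-dependent PDE leads to a system $M\mathbf u'=\mathcal N(\mathbf u,t)$ in $\mathbb R^N$, with mass matrix $M$. Apply an $s$-stage Runge-Kutta method with step $\delta t$, nodes $c_i$ and invertible Butcher matrix $A_0$, and write $K:=A_0^{-1}$. The stage values solve
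$$\sum_{j=1}^sK_{ij}(\mathbf U_j-\mathbf u_n)=\delta t\,M^{-1}\mathcal N(\mathbf U_i,t_n+c_i\delta t),\qquad i=1,\dots,s.$$
If $\mathcal L_i$ is the linearization of $\mathcal N$ at stage $i$, a Newton or Picard step must invert
$$\mathcal J:=K\otimes I-\operatorname{diag}(L_1,\dots,L_s),\qquad L_i:=\delta t\,M^{-1}\mathcal L_i.\tag{1}$$

Existing codes can usually solve backward Euler-type systems with matrices $\gamma M-\delta t\mathcal L_i$, $\gamma>0$. The question studied here is how well such solves can precondition (1). The obstacle is that the $L_i$ are different and need not commute.

**Remark 1 (Discontinuous Galerkin in time).** Discontinuous Galerkin time stepping with right Radau quadrature is equivalent to Radau IIA [17], so the Radau IIA results below cover it as well.

### 1.2 Outline

Southworth, Krzysik and Pazner [1] use the real Schur form of $K$ to approximate (1) by a block triangular matrix. Their theory concerns diagonal blocks
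$$\mathcal A:=\begin{bmatrix}\eta I-L_1&\phi I\\-\frac{\beta^2}{\phi}I&\eta I-L_2\end{bmatrix},\qquad\eta,\beta>0,\quad\phi\ne0,\tag{2}$$
and the preconditioned Schur complement
$$\mathcal P_\gamma:=\big[\eta I-L_2+\beta^2(\eta I-L_1)^{-1}\big](\gamma I-L_2)^{-1}.$$
Put $\tau:=\beta^2/\eta^2$ and $\gamma_*:=\eta+\beta^2/\eta$. Their main result [1, Th. 2] is
$$\kappa(\mathcal P_{\gamma_*})\le2+\tau\tag{3}$$
for dissipative $L_1,L_2$ that also satisfy $\langle L_1\mathbf w,L_2\mathbf w\rangle\ge0$ for all $\mathbf w$. They expect the last hypothesis to be unnecessary.

Section 3 drops that hypothesis. Theorem 1 finds the exact worst case for $\mathcal P_{\gamma_*}$, and shows that (3) survives precisely when $\tau\le\tau_0\approx6.67$. Theorem 2 modifies the preconditioner and obtains the sharp bound $\sqrt{1+\tau}$ for every $\tau$. Theorem 3 treats the full matrix (1), without approximation, for a class of methods that includes Gauss and Radau IIA.

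Section 4 proves lower bounds for methods built from single-stage operations and determines the dependence on $s$. Section 5 states the algorithm, and Section 6 extends its convergence to dissipative nonlinear problems with algebraic constraints. The longer proofs are in Appendix A.

## 2 Background

### 2.1 Previous work

Most theory for IRK preconditioners assumes one spatial operator shared by all stages. For $L_1=L_2$, the bound (3) improves to $1+\tau/2$ [1, Cor. 1]. The companion paper [2, Cor. 1] reaches $\sqrt{1+\tau}$ by preconditioning a quadratic polynomial in the common operator. Theorem 2 attains that constant for two unrelated operators.

Other analyses for linear PDEs include [3, 4] and the stage-weighted Stokes preconditioners of Henríquez, Lee and Rhebergen [5]. Pazner and Persson [6] precondition (1) by block ILU and assess it numerically. I am not aware of an earlier improvement of (3) for $L_1\ne L_2$, or of lower bounds for (1).

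Several tools below are established ones.

- The iteration behind Theorems 3 and 6 is Peaceman–Rachford splitting, with the contraction argument of Lions and Mercier [7]; see also [8]. Chen [9] applied an alternating splitting to IRK systems with a common operator and bounded its spectral radius.
- The row operation in Theorem 2 is related to the Cooper–Butcher iteration [10], which uses a single Jacobian, and to rotated block preconditioners [11].
- Diagonal scalings that make $K$ coercive come from nonlinear stability theory [12, Sec. IV.14].
- The planar reduction in Theorem 1 is in the spirit of scaled relative graphs [13].
- The Chebyshev step in Theorem 4 adapts an idea of Demko, Moss and Smith [14].

The closest lower bound is that of Zhang, Hong and Zhang [15] for two-block saddle-point problems with proximal oracles, where a convergence factor of the same form appears. Their construction chooses a difficult coupling matrix. Here the coupling is a prescribed $s\times s$ matrix, and the difficulty has to be placed in the $L_i$.

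### 2.2 Stability assumptions and the Cayley transform

Fix an inner product on $\mathbb R^N$, for instance the Euclidean one or that of a symmetric positive definite $M$. In an orthonormal basis it is Euclidean. Norms and condition numbers $\kappa$ refer to this inner product, and $\kappa=\infty$ for singular matrices.

**Assumption 1.** Each $L_i$ is real and dissipative: $\langle L_i\mathbf x,\mathbf x\rangle\le0$ for all $\mathbf x$.

This is the field-of-values assumption of [1]. For dissipative $L$ and $\gamma>0$, the Cayley transform satisfies
$$C_\gamma(L):=(\gamma I+L)(\gamma I-L)^{-1}=2\gamma(\gamma I-L)^{-1}-I,\qquad\|C_\gamma(L)\|\le1,\tag{4}$$
because $\|(\gamma I+L)\mathbf x\|^2-\|(\gamma I-L)\mathbf x\|^2=4\gamma\langle L\mathbf x,\mathbf x\rangle\le0$. Applying $C_\gamma(L)$ costs one solve.

The results for the full Jacobian also use a property of the integrator.

**Assumption 2.** The entries $\lambda_i:=K_{ii}$ are positive. With $\Lambda:=\operatorname{diag}(\lambda_i)$, there is an invertible real $D=\operatorname{diag}(d_i)$ such that
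$$H:=\Lambda^{-1/2}D^{-1}(K-\Lambda)D\Lambda^{-1/2}$$
is skew-symmetric.

Theorem 5 verifies this for Gauss and Radau IIA. The governing quantities are
$$\sigma:=\|H\|,\qquad q(\sigma):=\frac{\sigma}{1+\sqrt{1+\sigma^2}}.$$
Since $H$ is normal, $\sigma$ is also the spectral radius of $\Lambda^{-1}K-I$. The block (2) has this structure, with $D=\operatorname{diag}(\phi/\beta,1)$ and $\sigma=\beta/\eta$.

## 3 Linear preconditioning theory

Throughout, $\omega:=\sqrt{\eta^2+\beta^2}$.

### 3.1 $L_1\ne L_2$: the original Schur complement

Let $\bar\kappa(\gamma)$ be the supremum of $\kappa(\mathcal P_\gamma)$ over all $N$ and all $L_1,L_2$ satisfying Assumption 1.

**Theorem 1 (Exact worst-case conditioning).**

1. $\bar\kappa(\gamma)\ge1+\tau$ for every $\gamma>0$, and $\bar\kappa(\omega)=1+\tau$.
2. $\bar\kappa(\gamma_*)=2(1+\tau)^{3/2}/\sqrt{4+3\tau}$.

*Proof.* See Appendix A.1. ∎

Squaring shows that $\bar\kappa(\gamma_*)\le2+\tau$ if and only if $\tau^3-4\tau^2-16\tau-12\le0$. This cubic has a single positive root, $\tau_0\approx6.67$. The extra hypothesis in (3) can therefore be omitted for every method in [1, Table 1], where $\tau<5$, but not in general. Also, the shift $\gamma_*$, which is optimal when $L_1=L_2$, is not optimal for unrelated operators.

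### 3.2 $L_1\ne L_2$: an optimal Schur complement

A larger gain comes from mixing the two block equations before eliminating. Set
$$q:=q(\beta/\eta)=\frac{\beta}{\eta+\omega},\qquad\mu:=\frac\phi\beta,\qquad G:=\begin{bmatrix}1&-q\mu\\q/\mu&1\end{bmatrix}.$$
The identities $\eta+q\beta=\omega$ and $\beta-q\eta=q\omega$ give
$$(G\otimes I)\mathcal A=\begin{bmatrix}\omega I-L_1&q\mu(\omega I+L_2)\\-\frac q\mu(\omega I+L_1)&\omega I-L_2\end{bmatrix}.\tag{5}$$
Take the block lower triangular part of (5) as the preconditioner. As in [1], it needs one real shifted solve with each $L_i$.

**Theorem 2 (Optimal conditioning, $L_1\ne L_2$).** Suppose Assumption 1 holds. Let $S$ be the Schur complement of the $(1,1)$ block of (5), and let $\mathcal P:=S(\omega I-L_2)^{-1}$. Then
$$\|I-\mathcal P\|\le q^2=\frac{\omega-\eta}{\omega+\eta},\qquad\kappa(\mathcal P)\le\sqrt{1+\frac{\beta^2}{\eta^2}},\tag{6}$$
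and both bounds are attained.

Moreover, replace $G$ by any invertible real $2\times2$ matrix for which the $(1,1)$ block is invertible. Multiply the resulting Schur complement, on either side, by any number of factors, each a polynomial in $L_1$ alone or in $L_2$ alone. The worst-case condition number is then at least $\sqrt{1+\beta^2/\eta^2}$, even if these choices depend on $L_1,L_2$.

By the Cayley–Hamilton theorem, such factors include all shifted solves.

*Proof.* From (5),
$$S=\omega I-L_2+q^2C_\omega(L_1)(\omega I+L_2),\qquad\text{so}\qquad\mathcal P=I+q^2C_\omega(L_1)C_\omega(L_2).$$
By (4), $\|I-\mathcal P\|\le q^2$, and so $\kappa(\mathcal P)\le(1+q^2)/(1-q^2)=\omega/\eta$. For $L_1=L_2=0\oplus\left[\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right]$ one has $\mathcal P=\operatorname{diag}(1+q^2,1-q^2,1-q^2)$, which gives equality.

For the last claim take $L_1=\operatorname{diag}(0,0,-t,-t)$ and $L_2=\operatorname{diag}(0,-t,0,-t)$ with $t>0$. A scalar Schur complement is the determinant divided by the pivot, and the pivot involves only $L_1$. The preconditioned matrix is thus diagonal, with entries
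$$\Delta(z_1,z_2)f_1(z_1)f_2(z_2),\qquad\Delta(z_1,z_2):=(\eta-z_1)(\eta-z_2)+\beta^2,$$
for $z_1,z_2\in\{0,-t\}$ and some functions $f_1,f_2$. If an entry vanishes, then $\kappa=\infty$. Otherwise $f_1,f_2$ cancel from the cross ratio of the four entries, and
$$\kappa^2\ge\frac{\Delta(0,0)\,\Delta(-t,-t)}{\Delta(0,-t)\,\Delta(-t,0)}\longrightarrow\frac{\eta^2+\beta^2}{\eta^2}\qquad(t\to\infty).\qquad∎$$

**Remark 2 (Convergence).** A condition number alone does not control GMRES for a nonsymmetric matrix, but the first bound in (6) does. The residual polynomial $(1-z)^k$ shows that $k$ steps on $\mathcal P$ leave a relative residual of at most $q^{2k}$. Likewise, each block Gauss–Seidel sweep on (5) multiplies the error in $(\omega I-L_2)\mathbf x_2$ by $-q^2C_\omega(L_1)C_\omega(L_2)$.

### 3.3 The true Jacobian

Under Assumption 2, scaling the stages turns (1) into
$$J:=(\Lambda^{-1/2}D^{-1}\otimes I)\,\mathcal J\,(D\Lambda^{-1/2}\otimes I)=(I+H)\otimes I-\operatorname{diag}(L_i/\lambda_i).$$
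Put $g:=\sqrt{1+\sigma^2}$ and $q:=q(\sigma)$, and define
$$R_\pm:=\big(gI\pm(I+H)\big)\otimes I,\qquad Q:=R_+^{-1}R_-,\qquad C:=\operatorname{diag}\big(C_{g\lambda_i}(L_i)\big),$$
$$B_m:=(I+C)\sum_{k=0}^{m-1}(QC)^k.$$
Applying $B_m$ takes $m$ rounds of $s$ independent real solves. In particular, $B_1=\operatorname{diag}\big(2g\lambda_i(g\lambda_iI-L_i)^{-1}\big)$. The matrices $R_+^{-1}$ and $Q$ only form linear combinations of stage vectors.

**Theorem 3 (Conditioning of the true Jacobian).** Under Assumptions 1 and 2, for every $m\ge1$,
$$\kappa(R_+^{-1}JB_m)\le\frac{1+q^m}{1-q^m}\le1+\frac{2\sigma}m,\qquad\|I-JB_mR_+^{-1}\|\le\sqrt2\,q^m.$$
For $m=1$ the first bound equals $\sigma+\sqrt{1+\sigma^2}$.

*Proof.* By (4), $\operatorname{diag}(L_i/\lambda_i)(I+C)=g(C-I)$. Hence $J(I+C)=R_+-R_-C$, and
$$R_+^{-1}JB_m=I-(QC)^m.$$
The matrix $Q$ is normal. An eigenvalue $\mathrm iy$ of $H$, with $|y|\le\sigma$, gives an eigenvalue of $Q$ of squared modulus
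$$\frac{(g-1)^2+y^2}{(g+1)^2+y^2}\le\frac{(g-1)^2+\sigma^2}{(g+1)^2+\sigma^2}=\frac{g-1}{g+1}=q^2.$$
Thus $\|QC\|\le\|Q\|\le q$, which proves the first inequality. For $\sigma>0$, the second follows from $q^{-m}-1\ge m(q^{-1}-1)\ge m/\sigma$, and for $\sigma=0$ it is trivial. Also $(1+q)/(1-q)=(1+g+\sigma)/(1+g-\sigma)=\sigma+g$.

Finally, $I-JB_mR_+^{-1}=R_+(QC)^mR_+^{-1}$, and $\kappa(R_+)^2\le1+\sigma^2/(g+1)^2\le2$. ∎

**Remark 3 (Inexact solves).** Suppose $(g\lambda_iI-L_i)^{-1}$ in $B_1$ is replaced by $X_i$, with $\|I-(g\lambda_iI-L_i)X_i\|\le\varepsilon<1$. This multiplies the preconditioned matrix on the right by $\operatorname{diag}((g\lambda_iI-L_i)X_i)$. The condition number grows by at most $(1+\varepsilon)/(1-\varepsilon)$.

## 4 Optimality and dependence on the number of stages

### 4.1 Lower bounds

An *operation at stage $i$* applies a polynomial in $L_i$ to a vector. Examples are a matrix-vector product, a shifted solve and a matrix exponential. Consider procedures that start from the $s$ blocks of their input and use such operations together with linear combinations. A *round* consists of any number of simultaneous operations.

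For $\mathcal I\subseteq\{1,\dots,s\}$, say that $B$ has *$\mathcal I$-depth at most $m$* if it is a finite sum of terms
$$X\otimes L_{i_1}^{k_1}\cdots L_{i_r}^{k_r},\qquad X\in\mathbb R^{s\times s},$$
in each of which at most $m$ of the indices $i_1,\dots,i_r$ lie in $\mathcal I$. The exponents are unrestricted.

By induction on the operations, a procedure with $m$ rounds has depth at most $m$ for every $\mathcal I$. A procedure with at most $m$ operations per stage, in any order, has $\mathcal I$-depth at most $m|\mathcal I|$. Complex shifts are covered too: when the result is real, each $X$ can be replaced by its real part.

**Theorem 4 (Lower bounds).** Let $K$ be any real matrix satisfying Assumption 2, and suppose the principal submatrix $H_{\mathcal I}$ has norm $\sigma_{\mathcal I}>0$. Let $m\ge0$ and $0<p<q(\sigma_{\mathcal I})$. There exist $N$, symmetric negative semidefinite $L_1,\dots,L_s\in\mathbb R^{N\times N}$, and a unit vector $\mathbf f$ such that:

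1. $\|\mathbf f-JB\mathbf f\|\ge p^{m+1}$ for every $B$ of $\mathcal I$-depth at most $m$;
2. $\kappa(B'JB)\ge\dfrac{1+p^{2m+2}}{1-p^{2m+2}}$ whenever the $\mathcal I$-depths of $B'$ and $B$ sum to at most $m$.

*Proof.* See Appendix A.2. ∎

The instance is fixed before $B$ is chosen. Part 1 therefore covers Krylov methods with zero initial guess and adaptively chosen shifts.

Define $\kappa_{\rm opt}(m)$ as the supremum, over $N$ and dissipative $L_i$, of $\inf\kappa(B'\mathcal JB)$. The infimum runs over procedures $B',B$ that together use at most $m$ operations per stage, in any order. Stage scalings cost no operations, so $\mathcal J$ may be replaced by $J$.

**Corollary 1 (Optimal convergence factor).** Suppose Assumption 2 holds with $\sigma>0$, and let $m\ge1$. In the worst case over dissipative $L_i$:

1. the best relative residual for $J\mathbf x=\mathbf f$ after $m$ rounds lies between $q^{m+1}$ and $\sqrt2\,q^m$;
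2. the best condition number with $m$ rounds lies between $\max\{1,\sigma/(m+1)\}$ and $1+2\sigma/m$;
3. $\max\{1,\ \max_{i,j}|H_{ij}|/(2m+1)\}\le\kappa_{\rm opt}(m)\le1+2\sigma/m$.

*Proof.* Theorem 3 gives the upper bounds. For parts 1 and 2, take $\mathcal I=\{1,\dots,s\}$ in Theorem 4, let $p\uparrow q$, and use
$$\frac{1+q^{2\nu}}{1-q^{2\nu}}=\coth\big(\nu\operatorname{arsinh}(1/\sigma)\big)\ge\frac\sigma\nu.$$
For part 3, argue in the same way with $\mathcal I=\{i,j\}$, $\sigma_{\mathcal I}=|H_{ij}|$ and depth $2m$. ∎

Applied to (2), Theorem 4 also shows that the factor $q^2$ per two solves in Remark 2 is optimal in this class.

### 4.2 Gauss, Radau IIA and Lobatto IIIC

**Theorem 5 (Growth in $s$).** Let $s\ge2$ and $m\ge1$. The constants in $\Theta$ are absolute.

1. Gauss methods satisfy Assumption 2, with $\sigma<s-1$ and $\sigma/s\to1$ as $s\to\infty$. Under Assumption 1, $\kappa(R_+^{-1}JB_1)<2s-1$. Moreover, $\kappa_{\rm opt}(m)=\Theta(1+s/m)$.
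2. Radau IIA methods satisfy Assumption 2, with $1+\sigma^2<s^4/6$. Under Assumption 1, $\kappa(R_+^{-1}JB_1)<s^2$. Moreover, $\kappa_{\rm opt}(m)=\Theta(1+s^2/m)$.
3. For Lobatto IIIC methods with $s\ge3$, $\kappa_{\rm opt}(m)=\infty$.

*Proof.* See Appendix A.3. ∎

| Bound | Method | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|
| Schur complement, (3), with the extra hypothesis | Gauss | 2.3 | 2.9 | 3.6 | 4.4 |
| | Radau IIA | 2.5 | 3.3 | 4.2 | 5.2 |
| | Lobatto IIIC | 3.0 | 4.2 | 5.5 | 6.9 |
| Schur complement, Theorem 2 | Gauss | 1.15 | 1.38 | 1.61 | 1.83 |
| | Radau IIA | 1.22 | 1.51 | 1.79 | 2.05 |
| | Lobatto IIIC | 1.41 | 1.79 | 2.12 | 2.42 |
| True Jacobian, Theorem 3, $m=1$ | Gauss | 1.73 | 2.73 | 3.99 | 5.41 |
| | Radau IIA | 2.04 | 4.14 | 7.98 | 13.55 |

*Table 1: Rounded condition number bounds. Schur complement rows show the worst eigenvalue pair, using the data in Table 1 of [1] and [2]. The last row uses the estimate (10) for $\sigma$.*

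**Remark 4 (Scope).** The lower bounds are worst cases over unrelated stage operators, and slowly varying Jacobians may be easier. They do not cover methods that use the entries of the $L_i$, such as monolithic multigrid, or solves with combinations $\sum_ia_iL_i$.

## 5 Algorithm description

The following procedure applies Theorem 3 to the system $(K\otimes M-\delta t\operatorname{diag}(\mathcal L_i))\boldsymbol\xi=\mathbf F$ without inverting $M$. For Gauss and Radau IIA, Appendix A.3 gives $D$ and $\Lambda$ explicitly.

**Algorithm 1.**

1. Set $\mathbf b\gets R_+^{-1}(\Lambda^{-1/2}D^{-1}\otimes I)\mathbf F$ and $\mathbf y\gets\mathbf b$.
2. Repeat $m$ times:
   - solve $(g\lambda_iM-\delta t\mathcal L_i)\mathbf x_i=2g\lambda_i\mathbf y_i$ for all $i$ in parallel;
   - set $\mathbf y\gets\mathbf b+Q\big((I\otimes M)\mathbf x-\mathbf y\big)$.
3. Return $\boldsymbol\xi=(D\Lambda^{-1/2}\otimes I)\mathbf x$.

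By (4), the final iterate is $\mathbf x=B_mR_+^{-1}\mathbf f$, where $\mathbf f=(\Lambda^{-1/2}D^{-1}\otimes M^{-1})\mathbf F$.

## 6 Nonlinearities and differential algebraic equations

The convergence argument does not need linearity. Consider $M\mathbf u'=\mathcal N(\mathbf u,\mathbf w,t)$ with a constraint $\mathcal G(\mathbf u,\mathbf w,t)=0$, which may be absent. Define
$$\mathcal S_i:=\big\{\big(\mathbf U,\ \delta tM^{-1}\mathcal N(\mathbf U,\mathbf W,t_n+c_i\delta t)\big):\ \mathcal G(\mathbf U,\mathbf W,t_n+c_i\delta t)=0\big\}.$$
For $(\mathbf U_i,\mathbf V_i)\in\mathcal S_i$, introduce the scaled variables
$$\mathbf x_i:=\lambda_i^{1/2}(\mathbf U_i-\mathbf u_n)/d_i,\qquad\mathbf v_i:=\mathbf V_i/(d_i\lambda_i^{1/2}).$$
The stage equations say that $\mathbf r:=((I+H)\otimes I)\mathbf x-\mathbf v$ vanishes.

**Theorem 6 (Global convergence).** Suppose Assumption 2 holds and that, for each $i$:

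- (a) $\langle\mathbf V-\mathbf V',\mathbf U-\mathbf U'\rangle\le0$ for all $(\mathbf U,\mathbf V),(\mathbf U',\mathbf V')\in\mathcal S_i$;
- (b) the backward Euler equation $g\lambda_i\mathbf U-\mathbf V=\mathbf z$ has a solution in $\mathcal S_i$ for every $\mathbf z$.

From any $\mathbf y^0$, solve $g\mathbf x^k-\mathbf v^k=\mathbf y^k$ stage by stage and set $\mathbf y^{k+1}=Q(g\mathbf x^k+\mathbf v^k)$. Then the stage equations determine a unique $\mathbf x^*$, and
$$\|\mathbf x^k-\mathbf x^*\|\le\|\mathbf r^k\|\le\sqrt2\,q^k\|\mathbf r^0\|.$$

*Proof.* By (a), differences of admissible pairs satisfy $\|g\Delta\mathbf x+\Delta\mathbf v\|\le\|g\Delta\mathbf x-\Delta\mathbf v\|$. With (b), this shows that $\mathbf y^k$ determines $(\mathbf x^k,\mathbf v^k)$, and that $\mathbf y^k\mapsto\mathbf y^{k+1}$ is a $q$-contraction. Also,
$$R_+(\mathbf y^k-\mathbf y^{k+1})=R_+(g\mathbf x^k-\mathbf v^k)-R_-(g\mathbf x^k+\mathbf v^k)=2g\,\mathbf r^k.$$
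Solutions thus correspond to fixed points, of which there is exactly one. The residual bound follows from $\kappa(R_+)\le\sqrt2$. For $\mathbf e=\mathbf x^k-\mathbf x^*$, skew-symmetry of $H$ and (a) give
$$\|\mathbf e\|^2=\langle\mathbf r^k+\mathbf v^k-\mathbf v^*,\mathbf e\rangle\le\|\mathbf r^k\|\,\|\mathbf e\|.\qquad∎$$

Condition (a) allows index-2 systems, which lie outside the theory in [1]. Take $\mathcal N=F(\mathbf u,t)+Y(t)^T\mathbf w$ and $\mathcal G=Y(t)\mathbf u$, with $(F(\mathbf u,t)-F(\mathbf u',t))^T(\mathbf u-\mathbf u')\le0$. In the $M$-inner product the multiplier drops out of (a), since $Y(\mathbf U-\mathbf U')=0$. This includes Oseen linearizations with an energy-stable convection term.

## 7 Conclusions

For dissipative stage Jacobians, the Schur complement bound $2+\beta^2/\eta^2$ can be replaced by $\sqrt{1+\beta^2/\eta^2}$. This needs no relation between the Jacobians and no additional solves. For Gauss and Radau IIA, the same Cayley transform argument preconditions the true Jacobian. Among methods built from single-stage operations, it has the optimal convergence factor per round and a condition number of optimal order. No method in that class is uniformly robust for the true Lobatto IIIC Jacobian with $s\ge3$. Performance on particular PDEs has not been tested here.

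## Appendix A. Proofs

### A.1 Proof of Theorem 1

Put $l:=\eta/\gamma$ and $r:=\gamma_*/\gamma$, so that $r/l=1+\tau$. By (4),
$$Z:=\gamma^{-1}\big[\eta I+\beta^2(\eta I-L_1)^{-1}\big]=\tfrac{r+l}2I+\tfrac{r-l}2C_\eta(L_1),$$
$$\mathcal P_\gamma=\tfrac12(Z+I)+\tfrac12(Z-I)C_\gamma(L_2).$$
For a unit vector $\mathbf v$, let $\mathbf z=Z^T\mathbf v$ and
$$E:=\tfrac12(\|\mathbf z+\mathbf v\|+\|\mathbf z-\mathbf v\|),\qquad F:=\tfrac12(\|\mathbf z+\mathbf v\|-\|\mathbf z-\mathbf v\|).$$
The triangle inequality gives $F\le\|\mathcal P_\gamma^T\mathbf v\|\le E$ and $F\le1\le E$. Moreover, $EF=\langle\mathbf z,\mathbf v\rangle$ and $E^2+F^2=\|\mathbf z\|^2+1$. Squaring $\|\mathbf z-\frac{r+l}2\mathbf v\|\le\frac{r-l}2$ therefore yields
$$E^2+F^2-(r+l)EF\le1-rl.\tag{7}$$

*Upper bound for $\gamma=\omega$.* Here $rl=1$. Then (7) forces $F>0$ and $(E-rF)(E-lF)\le0$, so $E\le rF$. Hence $E\le r$ and $F\ge1/r=l$, which gives $\kappa(\mathcal P_\omega)\le r/l$.

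*Upper bound for $\gamma=\gamma_*$.* Here $r=1$ and $l=1/(1+\tau)$. Completing the square in $F$ in (7) gives $\frac14(1-l)(3+l)E^2\le1-l$. Thus $\|\mathcal P_{\gamma_*}\|\le2/\sqrt{3+l}$. Next, $\mathcal P_{\gamma_*}-I=\frac12(Z-I)(I+C_{\gamma_*}(L_2))$ has norm at most $1-l$, so $\|\mathcal P_{\gamma_*}^{-1}\|\le1/l$. The product of these two bounds is the stated value.

*Lower bounds.* A complex number with nonpositive real part acts as a real dissipative matrix on $\mathbb C=\mathbb R^2$. For $(L_1,L_2)=(z_1,z_2)$,
$$\mathcal P_\gamma=\frac{\eta-z_2+\beta^2/(\eta-z_1)}{\gamma-z_2}.$$
This equals $r$ at $(0,0)$, and at $(-t,0)$ it tends to $l$ as $t\to\infty$. The direct sum of these two instances proves $\bar\kappa(\gamma)\ge r/l$.

For $\gamma=\gamma_*$, take $z_1=-\mathrm i\eta\cot\alpha$ and $z_2=\mathrm i\gamma_*\tan\alpha$, with $\cos^2\alpha=1/(3+l)$. Then
$$\mathcal P_{\gamma_*}=1-(1-l)\frac{-z_1}{\eta-z_1}\cdot\frac{\gamma_*}{\gamma_*-z_2}=1-(1-l)e^{2\mathrm i\alpha}\cos^2\alpha,$$
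$$|\mathcal P_{\gamma_*}|^2=1+2(1-l)\cos^2\alpha-(1-l)(3+l)\cos^4\alpha=\frac4{3+l}.$$
A direct sum with $(-t,0)$, $t\to\infty$, shows that the upper bound is sharp. ∎

### A.2 Proof of Theorem 4

Rescaling the $L_i$ does not change depths, so assume $\lambda_i=1$. The plan is to construct Jacobians depending on a parameter $z$ that are admissible on $|z|=1$ and singular at a point of modulus near $q(\sigma_{\mathcal I})$. A Laurent polynomial has *degree at most $\nu$* if it involves only $z^{-\nu},\dots,z^\nu$.

**Step 1: a family of projections.** Choose $\mathbf u\neq0$ with $H_{\mathcal I}\mathbf u=\mathrm i\sigma_{\mathcal I}\mathbf u$, and write $u_j=\rho_je^{\mathrm i\alpha_j}$ with $\rho_j\ge0$. For $\theta\in\mathbb C$ and $j\in\mathcal I$, put
$$\mathbf a_j=\begin{bmatrix}e^{-\mathrm i\alpha_j}\cos\theta\\e^{\mathrm i\alpha_j}\sin\theta\end{bmatrix},\qquad\mathbf b_j=\begin{bmatrix}e^{\mathrm i\alpha_j}\cos\theta\\e^{-\mathrm i\alpha_j}\sin\theta\end{bmatrix},\qquad E_j=\mathbf a_j\mathbf b_j^T.$$
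Set $E_j=0$ for $j\notin\mathcal I$. Since $\mathbf b_j^T\mathbf a_j=1$, each $E_j$ is idempotent. It is a Laurent polynomial of degree at most one in $z=e^{2\mathrm i\theta}$, and an orthogonal projection when $|z|=1$. For $k\in\mathcal I$,
$$\sum_{j\in\mathcal I}H_{kj}\rho_j\mathbf b_k^T\mathbf a_j=e^{\mathrm i\alpha_k}(H_{\mathcal I}\bar{\mathbf u})_k\cos^2\theta+e^{-\mathrm i\alpha_k}(H_{\mathcal I}\mathbf u)_k\sin^2\theta=-\mathrm i\sigma_{\mathcal I}\frac{z+z^{-1}}2\rho_k.\tag{8}$$
Because $1/q(\sigma)-q(\sigma)=2/\sigma$, the right side equals $-\rho_k$ at $z_*:=\mathrm i\,q(\sigma_{\mathcal I})$.

**Step 2: a singular point.** Write $E=\operatorname{diag}(E_j)$, $\Pi=I-E$ and $\widehat K=(I+H)\otimes I_2$. For $t>0$ let $J_t(z):=\widehat K+t\Pi(z)$. The matrix $E+\Pi/t$ has inverse $E+t\Pi$. As $t\to\infty$,
$$J_t(E+\Pi/t)=\widehat K(E+\Pi/t)+\Pi\longrightarrow J_\infty:=\widehat KE+\Pi,$$
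locally uniformly on $\mathbb C\setminus\{0\}$.

If $|z|=1$ and $J_\infty\mathbf x=0$, the real part of the inner product with $E\mathbf x$ gives $\|E\mathbf x\|^2=0$. Then $\Pi\mathbf x=0$ as well, so $\det J_\infty\not\equiv0$.

At $z_*$, let $\mathbf x\ne0$ have blocks $\rho_j\mathbf a_j$ for $j\in\mathcal I$ and zero blocks elsewhere. Then $E\mathbf x=\mathbf x$, and $E\widehat K\mathbf x=0$ by (8). Hence $J_\infty(\mathbf x-\widehat K\mathbf x)=0$, while $E(\mathbf x-\widehat K\mathbf x)=\mathbf x\neq0$. Thus $\det J_\infty(z_*)=0$.

By Hurwitz's theorem, there are $t>0$ and $z_0=\varrho e^{\mathrm i\psi}$, with $p<\varrho<1$, such that $J_t(z_0)$ is singular. Fix them, together with a unit vector $\boldsymbol\ell$ satisfying $\boldsymbol\ell^*J_t(z_0)=0$.

**Step 3: the instance.** Let $\zeta_k=e^{2\pi\mathrm ik/n}$ for $k=1,\dots,n$, where $n$ will be large. Define
$$L_j:=-t\bigoplus_{k=1}^n\big(I-E_j(\zeta_k)\big).$$
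On $\mathbb C^{2n}=\mathbb R^{4n}$ these are real symmetric negative semidefinite matrices. This identification preserves norms and condition numbers.

After a permutation, $J=\bigoplus_kJ_t(\zeta_k)$. Every power of $I-E_j(z)$ has degree at most one, and is constant if $j\notin\mathcal I$. Consequently, a matrix of $\mathcal I$-depth at most $m$ equals $\bigoplus_kB(\zeta_k)$ for a matrix Laurent polynomial $B(z)$ of degree at most $m$. Put $\nu:=m+1$.

**Step 4: the residual.** The Poisson kernel is positive and its series converges uniformly. So for some $R\ge2\nu$, the truncation
$$w(e^{\mathrm i\vartheta})=\sum_{|j|\le R}\varrho^{|j|}e^{\mathrm ij(\psi-\vartheta)}$$
is positive. For $n>2R$, the weights $w_k=w(\zeta_k)/n$ satisfy $\sum_kw_k\zeta_k^j=z_0^j$ for $0\le j\le2\nu$. In particular they sum to one.

Take $\mathbf f=\bigoplus_k\sqrt{w_k}\,\boldsymbol\ell$. The function $h(z)=z^\nu\boldsymbol\ell^*(I-J_t(z)B(z))\boldsymbol\ell$ is a polynomial of degree at most $2\nu$, with $h(z_0)=z_0^\nu$. Therefore
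$$\|\mathbf f-JB\mathbf f\|^2\ge\sum_kw_k|h(\zeta_k)|^2\ge\Big|\sum_kw_kh(\zeta_k)\Big|^2=\varrho^{2\nu}.$$
This proves part 1.

**Step 5: the condition number.** The matrix $P(z)=B'(z)J_t(z)B(z)$ has degree at most $\nu$ and is singular at $z_0$. Let $a$ and $b$ be its smallest and largest singular values over $|z|=1$. If $b=0$ there is nothing to prove, so assume $b>0$.

The Laurent polynomial $X(z)=P(1/\bar z)^*P(z)$ has degree at most $2\nu$ and is singular at $z_0$. On the circle it is Hermitian with spectrum in $[a^2,b^2]$. It follows that $a<b$, since otherwise $X\equiv b^2I$. With $T_k$ the Chebyshev polynomial,
$$z^{2\nu k}\,T_k\!\left(\frac{(b^2+a^2)I-2X(z)}{b^2-a^2}\right)$$
is a matrix polynomial of norm at most one on the circle. By the maximum principle the same bound holds at $z_0$. Applying it to a null vector of $X(z_0)$ gives
$$T_k\Big(\frac{b^2+a^2}{b^2-a^2}\Big)\le\varrho^{-2\nu k}.$$
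Taking $k$th roots and letting $k\to\infty$ yields $(b+a)/(b-a)\le\varrho^{-2\nu}$, that is,
$$\frac ab\le\delta_0:=\frac{1-\varrho^{2\nu}}{1+\varrho^{2\nu}}.$$

It remains to pass from the circle to the points $\zeta_k$. Bernstein's inequality states that a trigonometric polynomial $f$ of degree $\nu$ satisfies $\|f'\|_\infty\le\nu\|f\|_\infty$. Apply it to $\mathbf x^*P(e^{\mathrm i\vartheta})\mathbf y$ for unit vectors $\mathbf x,\mathbf y$. Each $P(z)$ with $|z|=1$ is then within $\varepsilon b$ of some $P(\zeta_k)$, where $\varepsilon=\pi\nu/n$. Hence
$$\kappa(B'JB)\ge\frac{1-\varepsilon}{\delta_0+\varepsilon}.$$
Since $\varrho>p$, part 2 holds for all large $n$, with a threshold independent of $B$ and $B'$. ∎

### A.3 Proof of Theorem 5

Standard identities for Legendre polynomials $P_k$ and Jacobi polynomials are taken from [16], and the definitions of the methods from [12, Sec. IV.5]. Bruns' inequalities [16, Th. 6.21.2] state that the zeros $\cos\theta_k$ of $P_s$, with $\theta_1<\dots<\theta_s$, satisfy
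$$\frac{(k-\frac12)\pi}{s+\frac12}<\theta_k<\frac{k\pi}{s+\frac12}.$$
For $s\ge3$ put $h:=3\pi/(2s+1)<\pi/2$. Then $\theta_{k+1}-\theta_k<h$ and $\theta_3<2h$. For $s=2$, the lower bounds in the $\Theta$ statements follow from $\kappa_{\rm opt}\ge1$.

For a collocation method with nonzero nodes, $K$ maps the nodal values of $u$ to those of $u'$ whenever $\deg u\le s$ and $u(0)=0$. With $w(t)=t\prod_k(t-c_k)$, Lagrange interpolation gives
$$K_{ij}=\frac{w'(c_i)}{w'(c_j)(c_i-c_j)}\quad(i\ne j),\qquad\lambda_i=\frac{w''(c_i)}{2w'(c_i)}.\tag{9}$$
Equivalently, $\lambda_i=1/c_i+\sum_{k\ne i}1/(c_i-c_k)$. If all $\lambda_i>0$, Assumption 2 holds with $d_i=w'(c_i)$ and
$$H_{ij}=\frac1{\sqrt{\lambda_i\lambda_j}\,(c_i-c_j)}\qquad(i\neq j).$$

**Gauss.** The nodes are the zeros of $y(t)=P_s(2t-1)$, which solves $t(1-t)y''+(1-2t)y'+s(s+1)y=0$. This gives $\lambda_i=1/(2c_i(1-c_i))>0$.

Write $u=t\,f(x)$ with $x=2t-1$. In terms of $f$, the matrix $\Lambda^{-1}K-I$ acts as $f\mapsto(1-x^2)f'-xf$ modulo $P_s$. The Legendre recurrences give
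$$(1-x^2)P_k'-xP_k=\frac{k^2P_{k-1}-(k+1)^2P_{k+1}}{2k+1}.$$
In the basis $\sqrt{2k+1}\,P_k$, $0\le k<s$, this map is skew-symmetric and tridiagonal, so its norm is $\sigma$. Its off-diagonal entries have moduli
$$a_k=\frac{k^2}{\sqrt{4k^2-1}}\in\Big(\frac k2,\ \frac k2+\frac14\Big),\qquad1\le k<s.$$
Row sums give $\sigma<s-1$, and Theorem 3 gives $\kappa<2s-1$.

A diagonal unitary similarity turns this matrix into $\mathrm i$ times the symmetric tridiagonal matrix with entries $a_k$. Testing with the indicator of the last $n$ coordinates gives $\sigma\ge(1-1/n)(s-n)$. Taking $n=\lceil\sqrt s\,\rceil$ shows that $\sigma/s\to1$.

For $s\geq3$, choose consecutive angles $\theta_k=\frac\pi2-\alpha$ and $\theta_{k+1}=\frac\pi2+\alpha'$ with $\alpha,\alpha'\ge0$. The corresponding entry of $H$ has modulus
$$\frac{\cos\alpha\cos\alpha'}{\sin\alpha+\sin\alpha'}\ge\frac{\cos(\alpha+\alpha')}{\alpha+\alpha'}\ge\frac{\cos h}h.$$
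This is at least a constant times $s$, so Corollary 1(3) finishes part 1.

**Radau IIA.** Here $c_s=1$, and $c_1<\dots<c_{s-1}$ are the zeros of
$$y(t)={}_2F_1(1-s,s+1;2;1-t)=1-\tfrac{s^2-1}2(1-t)+\tfrac{(s^2-1)(s^2-4)}{12}(1-t)^2-\cdots.$$
The two displayed coefficients are the first two elementary symmetric functions of the numbers $1/(1-c_j)$. Therefore
$$\sum_{j<s}\frac1{1-c_j}=\frac{s^2-1}2,\qquad\sum_{j<s}\frac{c_j}{(1-c_j)^2}=\frac{(s^2-1)^2}{12}.$$
The first sum gives $\lambda_s=(s^2+1)/2$. The equation $t(1-t)y''+(1-3t)y'+(s^2-1)y=0$ gives $\lambda_i=1/(2c_i)$ for $i<s$. So Assumption 2 holds.

The matrix $2\operatorname{diag}(c_i)K$ represents $u\mapsto2tu'$, so its eigenvalues are $2,4,\dots,2s$. Its diagonal is $(1,\dots,1,s^2+1)$. Put $x_{ij}:=4c_ic_j/(c_i-c_j)^2$. By (9), the trace of its square is
$$s-1+(s^2+1)^2-2\sum_{i<j}x_{ij}=\tfrac23s(s+1)(2s+1).$$
Now $H_{ij}^2=x_{ij}$ for $i<j<s$, while $H_{js}^2=x_{js}/(s^2+1)$ and $\sum_{j<s}x_{js}=(s^2-1)^2/3$. Nonzero singular values of a real skew-symmetric matrix come in pairs, so
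$$\sigma^2\le\sum_{i<j}H_{ij}^2=\frac{s^4}2-\frac{2s^3}3+\frac s6-\frac{s^2(s^2-1)^2}{3(s^2+1)}.\tag{10}$$
For $s\ge2$,
$$\frac{s^2(s^2-1)^2}{s^2+1}=s^4-3s^2+4-\frac4{s^2+1}>s^4-3s^2+3.$$
Hence $1+\sigma^2<\frac{s^4}6-\frac{2s^3}3+s^2+\frac s6<\frac{s^4}6$, and Theorem 3 gives $\kappa\le\sigma+g<2g<s^2$.

The Radau nodes are also the zeros of $(P_s-P_{s-1})(2t-1)$, which alternates in sign at the Gauss nodes. So $c_k$, $k<s$, lies between the $k$th and $(k+1)$st Gauss nodes. For $s\ge3$ this gives $c_{s-2}>\cos^2(\theta_3/2)>\cos^2h$, and
$$|H_{s-2,s-1}|=\frac{2\sqrt{c_{s-2}c_{s-1}}}{c_{s-1}-c_{s-2}}\ge\frac{2c_{s-2}}{1-c_{s-2}}\ge2\cot^2h.$$
This is at least a constant times $s^2$, so Corollary 1(3) finishes part 2.

**Lobatto IIIC.** The first column of $A_0$ is constant and equal to $b_1=1/(s(s-1))$. Also, $A_0$ integrates polynomials of degree at most $s-2$ exactly. Let $\mathcal D$ be the differentiation matrix for polynomials of degree at most $s-1$ on the Lobatto nodes. These two properties give $A_0(\mathcal D+\mathbf e_1\mathbf e_1^T/b_1)=I$.

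The entries of $\mathcal D$ are given by the formulas (9) with $w(t)=\prod_k(t-c_k)$, for which $w'(t)$ is a multiple of $P_{s-1}(2t-1)$. Thus $\mathcal D_{ii}=(P_{s-1}'/P_{s-1})(2c_i-1)$, and the diagonal of $K$ is
$$\tfrac12s(s-1)\,(1,0,\dots,0,1).$$

For $\varepsilon>0$, the matrix $K+\varepsilon I$ therefore satisfies Assumption 2. If $s\ge3$, it has
$$H_{s-1,s}^2=\frac1{\varepsilon(K_{ss}+\varepsilon)(1-c_{s-1})^2}\longrightarrow\infty\qquad(\varepsilon\to0).$$
The matrix (1) for $(K+\varepsilon I,L_i)$ equals that for $(K,L_i-\varepsilon I)$. The matrices $L_i-\varepsilon I$ are dissipative and admit the same operations as the $L_i$. Applying Corollary 1(3) to $K+\varepsilon I$ and letting $\varepsilon\to0$ proves part 3. ∎
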